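# EXACT PROPRIETY CONDITIONS FOR SHRINKAGE INVERSE WISHART PRIORS AND FOR THEIR POSTERIORS WITH INCOMPLETE DATA

Claude

*Autonomous unpublished manuscript*

Berger, Sun and Song introduced a family of covariance priors in which an exponent $b$ controls eigenvalue repulsion. They determined when the subfamily $b=1$, the shrinkage inverse Wishart (SIW) class, yields a proper prior and a proper posterior from complete normal vectors. We extend this theorem in two directions. First, we find the exact propriety region for every real $b$, every rank of the scale matrix and a separate power of each eigenvalue. Second, for the SIW class, we give a necessary and sufficient condition for almost sure posterior propriety when each vector is seen only through an arbitrary known linear map. This covers every pattern of missing entries. For example, the modified reference posterior is almost surely proper exactly when at least two scalars are observed, whatever the dimension. For $b<1$, with a zero or nonsingular scale matrix, we obtain an exact condition for monotone missing data. Finally, with complete data and under two growth conditions on the hyperparameters, the posterior of the trace is shown to be consistent in relative error with no restriction on the dimension.

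*MSC2020 subject classifications.* Primary 62F15; secondary 62H10, 62D10.
*Key words and phrases.* Covariance, posterior propriety, shrinkage priors, missing data, Brascamp–Lieb inequality.

## 1. Introduction.

Objective priors for a covariance matrix are usually improper, so their use requires knowing how much data will make the posterior a probability distribution. The question is most delicate when the dimension exceeds the sample size or the observations are incomplete.

Let $y_1,\dots,y_m$ be independent $N_k(0,\Sigma)$ vectors, $k\ge2$, and let $\lambda_1>\dots>\lambda_k$ be the eigenvalues of $\Sigma$. Berger, Sun and Song [4] proposed the priors

$$
\pi(\Sigma\mid a,b,H)\propto\frac{\operatorname{etr}(-\frac12\Sigma^{-1}H)}{|\Sigma|^a\prod_{i<j}(\lambda_i-\lambda_j)^b},\tag{1.1}
$$

where $H$ is positive semidefinite of rank $p$ and $0\le b\le1$. The inverse Wishart, Jeffreys and constant priors have $b=0$. The reference prior of [14] has $b=1$, and priors with $b=1$ are called SIW priors. Theorem 1 of [4] states that, for $b=1$ and $p>0$, the prior is proper if and only if $a>1$ when $p=k$, and if and only if $1<a<1+p/2$ when $p<k$. Conjugacy then gives the conditions for complete data. Propriety with a sample size not depending on $k$ had been found earlier for hierarchical models in [3].

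Later work has stayed close to $b=1$. Kim et al. [10] give each eigenvalue its own power and develop asymptotics for $b=1$ and nonsingular $H$. Jiang et al. [9] regard intermediate $b$ as desirable but difficult, and use a mixture of $b=0$ and $b=1$ instead. For incomplete data, the classical analysis uses the factorization of the likelihood under a monotone pattern [1], with priors that factor in the same way [11, 13]. SIW priors do not factor in this way. We know of no earlier exact condition for (1.1) with general $b$, or for SIW posteriors with incomplete data.

We supply both. Theorem 1 settles propriety for the whole family and for the extension in [10]. Theorem 2, our main result, treats $b=1$ when only $A_jy_j$ is observed, for arbitrary known matrices $A_j$. Apart from a rank condition, the posterior is almost surely proper exactly when

$$
\sum_{j=1}^m\dim(A_jV)>v(2-2a-k+v)
$$

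for every subspace $V\subset\mathbb R^k$ of dimension $v\ge1$. The proof uses the Brascamp–Lieb inequality [2] to compare an arbitrary design with a monotone one having fractional sample sizes. The resulting average over eigenvectors is a spherical function, whose growth is known [8, 12].

The amount of data needed can be very small. For the modified reference prior, two scalars give a proper posterior and six suitably placed scalars give a posterior mean, in any dimension.

Section 2 treats the full family and Section 3 treats incomplete data. Section 4 applies the results to objective priors and answers the question about the trace raised in Section 5 of [4]. Section 5 lists the cases left open. The longer proofs are in the Appendix.

## 2. The full class of priors.

### 2.1. Definition.

Write $\Sigma=\Gamma\Lambda\Gamma'$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, and let $d\Gamma$ be Haar probability measure on the orthogonal group. For real $a_1,\dots,a_k$ and $b$, put

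$$
\nu(d\lambda)=\prod_{i=1}^k\lambda_i^{-a_i}\prod_{i<j}(\lambda_i-\lambda_j)^{1-b}\,1_{\{\lambda_1>\dots>\lambda_k>0\}}\,d\lambda .
$$

We consider the prior

$$
\operatorname{etr}(-\tfrac12\Sigma^{-1}H)\,\nu(d\lambda)\,d\Gamma.\tag{2.1}
$$

This is (1.1) when all $a_i$ equal $a$. Define

$$
e_i=1-a_i+(1-b)(k-i),\qquad s_r=e_1+\dots+e_r .
$$

For a common $a$, we have $2s_r=2r(1-a)+(1-b)r(2k-r-1)$.

### 2.2. Propriety of priors and posteriors.

The following theorem is proved in Appendix A.1.

**THEOREM 1.** *Let $p=\operatorname{rank}(H)\in\{0,\dots,k\}$. The prior (2.1) is proper if and only if*

(a) $b<1+2/k$;

(b) $s_r<0$ *for* $1\le r\le k$;

(c) $\sum_{i>r}(e_i+p/2)>0$ *for* $p\le r<k$.

These conditions control, respectively, coalescing, large and small eigenvalues. The priors of [10] attach their exponents to unordered eigenvalues. Summing over orderings shows that Theorem 1 applies to them with the $a_i$ arranged increasingly.

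For a common $a$, conditions (b) and (c) are linear in $r$ after division by the number of summands. Checking the extreme values of $r$ gives the following.

**COROLLARY 1.** *The prior (1.1) is proper if and only if $b<1+2/k$ and $a_-<a<a_+$. Here $a_+=\infty$ if $p=k$, and otherwise $a_+$, like $a_-$, is given by*

| | $a_-$ | $a_+$ (for $p<k$) |
|---|---|---|
| $b\le1$ | $1+(1-b)(k-1)$ | $1+p/2$ |
| $b\ge1$ | $1+(1-b)(k-1)/2$ | $1+p/2+(1-b)(k-p-1)/2$ |

The case $b=1$ is Theorem 1 of [4], and $b=0$, $p=k$ is the inverse Wishart condition $a>k$.

With complete data, the posterior has parameters $a_i+m/2$, $b$ and $H+S$, where $S=\sum_jy_jy_j'$. The rank of $H+S$ is almost surely $\min(k,p+m)$, so posterior propriety is settled as well. For instance, if $H=0$, $b\le1$ and $m<k$, the posterior is almost surely proper exactly when

$$
1+(1-b)(k-1)-m/2<a<1 .
$$

Such an $a$ exists only if $m>2(1-b)(k-1)$. Thus, for $H=0$, propriety with $m<k$ requires $b>1/2$, and propriety with $m$ bounded in $k$ requires $1-b=O(1/k)$.

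**REMARK 1.** The proof in [4] uses a product inequality, Lemma 5 there, which fails for three factors. Take $X$ uniform on $\{0,1\}$, $f_1=f_2=X$, $f_3=2-2X$, $g_1(u)=g_2(u)=u$ and $g_3(u)=1+u/4$. The asserted inequality becomes $1/2\le5/16$. Our proof does not use that lemma, and confirms the theorem it was meant to prove.

### 2.3. Existence of moments.

Multiplying (2.1) by $\prod_i\lambda_i^{q_i}$ replaces $a_i$ by $a_i-q_i$, so Theorem 1 decides the finiteness of every such moment. For $q>0$, the traces of $\Sigma^q$ and $\Sigma^{-q}$ are comparable to $\lambda_1^q$ and $\lambda_k^{-q}$. This gives the following extension of Theorem 2 of [4].

**COROLLARY 2.** *Suppose that (1.1) is proper, $b\le1$ and $q>0$. Then $E(\Sigma^q)$ exists if and only if $a>1+q+(1-b)(k-1)$. Also, $E(\Sigma^{-q})$ exists if and only if $p=k$ or $a<1+p/2-q$.*

## 3. Incomplete data.

### 3.1. The model.

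From now on the $a_i$ have a common value $a$. We observe $x_j=A_jy_j$ for $j=1,\dots,m$, where $m\ge1$ and $A_j$ is a fixed $d_j\times k$ matrix of rank $d_j\ge1$. The likelihood is

$$
\ell(\Sigma;x)=\prod_{j=1}^m|A_j\Sigma A_j'|^{-1/2}\exp\{-\tfrac12x_j'(A_j\Sigma A_j')^{-1}x_j\}.
$$

Define

$$
N(V)=\sum_{j=1}^m\dim(A_jV),\qquad m_H=\#\{j:\ker A_j\subset\operatorname{range}H\}.
$$

When $H=0$, $m_H$ is the number of complete observations.

A *missing data pattern* is a design in which every $A_j$ selects a set of coordinates. We then let $n_i$ be the number of times variable $i$ is observed, with the variables labeled so that $n_1\ge\dots\ge n_k$. The pattern is *monotone* if each $x_j$ consists of the first $d_j$ variables.

### 3.2. Propriety of SIW posteriors.

The next theorem is proved in Appendix A.3.

**THEOREM 2.** *Let $b=1$, and let $a$, $H\ge0$ and the $A_j$ be arbitrary. The posterior is almost surely proper if both of the following hold:*

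(i) $a<1+p/2$ *or* $p+m_H\ge k$;

(ii) $N(V)>v(2-2a-k+v)$ *for every subspace $V$ of dimension $v\ge1$.*

*If either condition fails, the posterior is almost surely improper.*

In (ii), $N(V)$ counts the observed scalars that detect a large variance along $V$. The term $v(k-v)$ is the prior cost of aligning the leading eigenvectors with $V$. For complete data, $N(V)=mv$ and (ii) reduces to $a+m/2>1$, as in [4].

**COROLLARY 3.** *For any missing data pattern, condition (ii) is equivalent to*

$$
n_{k-v+1}+\dots+n_k>v(2-2a-k+v),\qquad v=1,\dots,k.\tag{3.1}
$$

PROOF. If $\dim V=v$, there is a set $I$ of $v$ coordinates such that $V$ projects onto $\mathbb R^I$. Then $\dim(A_jV)$ is at least the number of coordinates in $I$ selected by $A_j$. Hence $N(V)\ge\sum_{i\in I}n_i\ge n_{k-v+1}+\dots+n_k$. Equality holds for the span of the last $v$ coordinate vectors. □

Thus (ii) depends only on how often each variable is observed, and not on which variables are observed together.

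### 3.3. Smaller exponents and posterior moments.

Let $w_1\le\dots\le w_k$ be the numbers $n_i+i$ arranged increasingly. For $q\ge0$, consider the condition

$$
\sum_{l=1}^r(w_l-l)>2s_r+2q,\qquad r=1,\dots,k.\tag{3.2}
$$

**THEOREM 3.** *Let $b\le1$, let $H$ be zero or positive definite, and consider a missing data pattern.*

(a) *If condition (i) of Theorem 2 and (3.2) hold, then almost surely the posterior is proper and $E(\lambda_1^q\mid x)<\infty$.*

(b) *If (i) fails, the posterior is almost surely improper.*

(c) *If the pattern is monotone and (3.2) fails, then for every $x$ the posterior is improper or $E(\lambda_1^q\mid x)=\infty$.*

The proof is also in Appendix A.3. For monotone patterns, $q=0$ gives an exact propriety criterion. When $b=0$, the monotone case is also accessible by the classical factorization [1, 11].

## 4. Low rank learning.

### 4.1. Minimal data for objective priors.

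Table 1 applies Theorems 2 and 3 to the five objective priors in [4], all of which have $H=0$.

TABLE 1. *Necessary and sufficient conditions for almost sure posterior propriety. Here $n=\sum_in_i$, and the condition on $n_3$ is omitted if $k=2$.*

| Prior | $(a,b)$ | Patterns | Condition |
|---|---|---|---|
| Modified reference | $(1-\frac1{2k},1)$ | all | $n\ge2$ |
| Uniform | $(0,1)$ | all | $n\ge2k+1$, $n-n_1\ge k$, $n_3\ge1$ |
| Reference | $(1,1)$ | all | at least $k$ complete vectors |
| Jeffreys | $(\frac{k+1}2,0)$ | all | at least $k$ complete vectors |
| Constant | $(0,0)$ | monotone | $n_i+i\ge2k+2$ for all $i$ |

For the modified reference prior and $q=1$, condition (3.2) reduces to $w_1\ge4$. Its posterior mean therefore exists almost surely whenever $n_1\ge3$, $n_2\ge2$ and (if $k\ge3$) $n_3\ge1$. For monotone patterns this is also necessary.

### 4.2. Posterior distribution of the trace.

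Berger, Sun and Song observed numerically that the trace can be learned with $m<k$, and asked about consistency.

**PROPOSITION 1.** *Suppose that (1.1) is proper and $\kappa=a-2-(1-b)(k-1)>1$. Then*

$$
E(\operatorname{tr}\Sigma)=\frac{\operatorname{tr}H}{2\kappa},\qquad \operatorname{Var}(\operatorname{tr}\Sigma)\le\frac{\{E(\operatorname{tr}\Sigma)\}^2}{\kappa-1}.
$$

PROOF. Write $1/\lambda_i=z+\xi_i$ with $\xi_1=0$, and let $h=\operatorname{tr}H$. Given $(\xi,\Gamma)$, the density of $z>0$ is proportional to $f(z)e^{-hz/2}$, where $f(z)=\prod_i(z+\xi_i)^\kappa$. We have $f(0)=f'(0)=0$ and

$$
f'/f=\kappa\operatorname{tr}\Sigma,\qquad f''/f=\kappa^2(\operatorname{tr}\Sigma)^2-\kappa\operatorname{tr}\Sigma^2\ge\kappa(\kappa-1)(\operatorname{tr}\Sigma)^2 .
$$

Integration by parts shows that these ratios have conditional means $h/2$ and $h^2/4$. Both claims follow. □

**COROLLARY 4.** *Suppose the data are complete and $m\to\infty$. Let $k$, the true covariance $\Sigma_0$ and the prior depend arbitrarily on $m$, with almost surely proper posteriors. If $a-(1-b)(k-1)=o(m)$ and $\operatorname{tr}H=o(m\operatorname{tr}\Sigma_0)$, then*

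$$
E_{\Sigma_0}E\{(\operatorname{tr}\Sigma/\operatorname{tr}\Sigma_0-1)^2\mid y\}\to0 .
$$

*The rate is $O(1/m)$ if $a-(1-b)(k-1)=O(1)$ and $\operatorname{tr}H=O(\operatorname{tr}\Sigma_0)$.*

PROOF. Apply Proposition 1 to the posterior, with $\kappa+m/2$ and $H+S$ in place of $\kappa$ and $H$. Then use the fact that $\operatorname{tr}S/(m\operatorname{tr}\Sigma_0)$ has mean one and variance at most $2/m$. □

In particular, the modified reference and uniform priors attain the rate $O(1/m)$ uniformly in $k$ and $\Sigma_0$.

## 5. Generalizations.

Three cases with incomplete data remain open. For $b<1$ and nonmonotone patterns, we have proved only that (3.2) is sufficient. For $b<1$, we have not treated a singular nonzero $H$. We have also not treated $b>1$, where several eigenvalues vanishing together can be more critical than one.

## APPENDIX

Positive constants $c$ and $C$ may depend on the dimension, the prior, the design and the data, but not on $\Sigma$ or on summation indices. The symbol $\asymp$ denotes two-sided bounds with such constants. Since the data have a positive density, "almost surely" and "for Lebesgue almost every $x$" are equivalent.

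### A.1. Proof of Theorem 1.

For integers $t_1\ge\dots\ge t_k$, define the cell

$$
\mathcal C_t=\{\lambda_1>\dots>\lambda_k:\ 2^{t_i}\le\lambda_i<2^{t_i+1}\text{ for all }i\}.
$$

Let $u^{(r)}$, for $1\le r\le k$, consist of $r$ ones followed by zeros. Let $v^{(r)}$, for $0\le r<k$, consist of $r$ zeros followed by entries $-1$.

**LEMMA 1.** *If $b\ge1+2/k$, then $\nu(\mathcal C_0)=\infty$. If $b<1+2/k$, then $\nu(\mathcal C_t)\asymp2^{\sum e_it_i}$. In the latter case, for any $M\ge0$,*

$$
\int\Big(1+\sum_i|\log\lambda_i|\Big)^M\prod_i\max(\lambda_i,1)^{-\eta_i}\min(\lambda_i,1)^{\zeta_i}\,\nu(d\lambda)<\infty,
$$

*provided that $s_r<\sum_{i\le r}\eta_i$ for $1\le r\le k$ and $\sum_{i>r}(e_i+\zeta_i)>0$ for $0\le r<k$.*

PROOF. The product $\prod_{i<j}(\lambda_i-\lambda_j)^{1-b}$ is homogeneous of degree $(1-b)k(k-1)/2$ in the $k-1$ consecutive gaps. It is not integrable at the origin when this degree is at most $-(k-1)$. This proves the first claim.

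Now let $b<1+2/k$. Substituting $\lambda_i=2^{t_i}z_i$ gives

$$
\nu(\mathcal C_t)\asymp2^{\sum e_it_i}\int\prod_{i<j}(z_i-2^{t_j-t_i}z_j)^{1-b}\,dz,
$$

where the integral is over those $z\in[1,2)^k$ for which all the differences are positive. Cut the indices into blocks wherever $t_i-t_{i+1}\ge2$. Differences involving two blocks lie in $[1/2,2]$, so the integral is comparable to a product of integrals over blocks.

Within a block, consecutive $t_i$ differ by zero or one, so only finitely many block integrals occur. Each is positive. Each is also finite, because Selberg's integral $\int_{[0,1]^n}\prod_{i<j}|z_i-z_j|^\beta dz$ converges for $\beta>-2/n$ (see [5]), and the blocks have size $n\le k$. This proves the second claim.

The last integral is therefore at most $C\sum_t(1+\|t\|)^M2^{f(t)}$, where

$$
f(t)=\sum_i\{(e_i-\eta_i)\max(t_i,0)+(e_i+\zeta_i)\min(t_i,0)\}.
$$

If $t$ has $h$ positive entries, it is a nonnegative combination of $u^{(1)},\dots,u^{(h)},v^{(h)},\dots,v^{(k-1)}$, and $f$ is linear on the cone they generate. The hypotheses say that $f$ is negative at all these vectors. Hence $f(t)\le-c\|t\|$ and the sum converges. □

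Put $K_H(\lambda)=\int\operatorname{etr}(-\frac12\Gamma\Lambda^{-1}\Gamma'H)\,d\Gamma$. The next lemma also follows from the sharp estimate of Graczyk and Sawyer [6]. We give a short direct proof.

**LEMMA 2.** *If $p\ge1$, then*

$$
K_H(\lambda)\le Ce^{-c/\lambda_p}\prod_{i>p}\min(\lambda_i,1)^{p/2}.
$$

*If also $\lambda_p\ge1$, then $K_H(\lambda)\ge c\prod_{i>p}\min(\lambda_i,1)^{p/2}$.*

PROOF. Let the columns of $Z$ be an orthonormal basis of $\operatorname{range}H$, and let $\tau_i'$ be the rows of $T=\Gamma'Z$. Then $\operatorname{tr}(\Sigma^{-1}H)\asymp R:=\sum_i\|\tau_i\|^2/\lambda_i$. Since $\|\tau_i\|\le1$ and $\sum_i\|\tau_i\|^2=p$, we have $R\ge1/\lambda_p$.

We may realize $T$ as $GW^{-1/2}$, where $G$ is a standard Gaussian $k\times p$ matrix with rows $g_i'$ and $W=G'G$. Here $W$ is independent of $T$ and $EW=kI_p$, so $E(\|g_i\|^2\mid T)=k\|\tau_i\|^2$. For $\theta>0$, Jensen's inequality gives

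$$
Ee^{-\theta R}\le E\exp\Big(-\theta\sum_i\frac{\|g_i\|^2}{k\lambda_i}\Big)=\prod_i\Big(1+\frac{2\theta}{k\lambda_i}\Big)^{-p/2}.
$$

The upper bound follows from $e^{-2\theta R}\le e^{-\theta/\lambda_p}e^{-\theta R}$.

For the lower bound, consider the event that $\sum_{i\le p}g_ig_i'\ge I_p$ and $\|g_i\|^2\le\min(\lambda_i,1)$ for all $i>p$. Its probability is at least $c\prod_{i>p}\min(\lambda_i,1)^{p/2}$. On this event $W\ge I_p$, so $\|\tau_i\|\le\|g_i\|$. If $\lambda_p\ge1$, it follows that $R\le k$. □

PROOF OF THEOREM 1. The total mass is $\int K_H\,d\nu$. As $K_H\ge c$ on $\mathcal C_0$, condition (a) is necessary. Assume that it holds.

If $p=0$, conditions (b) and (c) contradict each other, and the cells $t=(n,\dots,n)$, $n\in\mathbb Z$, have infinite total mass. So let $p\ge1$.

For sufficiency, use $e^{-c/\lambda_p}\le C\min(\lambda_p,1)^L$ in Lemma 2. Then apply Lemma 1 with $\eta=0$, with $\zeta_i=0$ for $i<p$, with $\zeta_p=L$ large, and with $\zeta_i=p/2$ for $i>p$.

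For necessity, the cell $t=nu^{(r)}$ has mass at least $c2^{ns_r}$. For $r\ge p$, the cell $t=nv^{(r)}$ has mass at least $c2^{-n\sum_{i>r}(e_i+p/2)}$. If (b) or (c) fails, the corresponding sum over $n\ge1$ diverges. □

### A.2. Lemmas for incomplete data.

For positive definite $\Omega$, let $D_i(\Omega)$ be the ratio of its leading principal minors of orders $i$ and $i-1$. Equivalently, $D_i(\Omega)$ is the conditional variance of coordinate $i$ given the earlier coordinates. We use two published results.

*The Brascamp–Lieb finiteness theorem* [2]. Let $B_j$ be surjective linear maps from a Euclidean space $W$ to Euclidean spaces, and let $\mu>0$. Suppose that $\sum_j\dim(B_jW')\ge\mu\dim W'$ for all subspaces $W'\subset W$, with equality for $W'=W$. Then

$$
\int_W\prod_jf_j(B_jz)^{1/\mu}dz\le C\prod_j\Big(\int f_j\Big)^{1/\mu}
$$

for all nonnegative integrable $f_j$. Take $f_j(u)=\exp\{-u'(B_j\Omega B_j')^{-1}u\}$. Since $f_j(B_jz)\ge\exp(-z'\Omega^{-1}z)$, we obtain

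$$
\prod_j|B_j\Omega B_j'|\ge c|\Omega|^\mu\qquad\text{for all }\Omega>0.\tag{A.1}
$$

*Growth of spherical functions* ([8]; see [12], Theorem 3.4, for the two-sided bound). Let $\rho_i=(k+1)/2-i$ and $\xi\in\mathbb R^k$. The function

$$
\varphi_\xi(\Lambda)=\int\prod_iD_i(\Gamma\Lambda\Gamma')^{(\xi_i-\rho_i)/2}d\Gamma
$$

is symmetric in $\xi$. If $\xi_1\ge\dots\ge\xi_k$, its ratio to $\prod_i\lambda_i^{(\xi_i-\rho_i)/2}$ lies between $c$ and $C\{1+\log(\lambda_1/\lambda_k)\}^M$ for some $M$. This is the result for $SL(k,\mathbb R)$, extended by homogeneity.

Take $\xi_i=\rho_i-n_i$ with arbitrary real $n_i$, and define $w_l$ as in Section 3.3. Then

$$
c\le\prod_l\lambda_l^{(w_l-l)/2}\int\prod_iD_i(\Gamma\Lambda\Gamma')^{-n_i/2}d\Gamma\le C\{1+\log(\lambda_1/\lambda_k)\}^M.\tag{A.2}
$$

**LEMMA 3.** *Let $b\le1$ and $q\ge0$. Suppose that real numbers $n_i$ satisfy (3.2) and that, in some orthonormal basis,*

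$$
\prod_j|A_j\Omega A_j'|\ge c\prod_iD_i(\Omega)^{n_i}\qquad\text{for all }\Omega>0.\tag{A.3}
$$

*Take $L=0$ if $a<1$, and $L$ sufficiently large otherwise. Then, for almost every $x$,*

$$
\iint\max(\lambda_1,1)^q\min(\lambda_k,1)^L\,\ell(\Sigma;x)\,\nu(d\lambda)\,d\Gamma<\infty .
$$

PROOF. Integrate in $x$ against the positive function $\ell(I;x)$. By Gaussian convolution,

$$
\int\ell(\Sigma;x)\ell(I;x)\,dx=C\prod_j|A_j(I+\Sigma)A_j'|^{-1/2}.
$$

By (A.3) and (A.2), the average of this over $\Gamma$ is at most

$$
C\{1+\log(1+\lambda_1)\}^M\prod_l(1+\lambda_l)^{-(w_l-l)/2}.
$$

Apply Lemma 1 with $\eta_l=(w_l-l)/2-q1_{\{l=1\}}$ and $\zeta=(0,\dots,0,L)$. Its first condition is (3.2). Its second holds for large $L$, and also for $L=0$ when $a<1$, because then every $e_i$ is positive. Tonelli's theorem completes the proof. □

The next lemma assigns effective sample sizes to an arbitrary design. The construction follows the Harder–Narasimhan filtration [7], and the splitting along subspaces is in the spirit of [2].

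**LEMMA 4.** *For any design, there are subspaces $0=V_0\subsetneq\dots\subsetneq V_h=\mathbb R^k$, of dimensions $v_t$, and numbers $n_1\ge\dots\ge n_k$ such that* (A.3) *holds, $n_i$ is constant on each block $k-v_t<i\le k-v_{t-1}$, and $\sum_{i>k-v_t}n_i=N(V_t)$.*

PROOF. Given $V_{t-1}$, choose $V_t$ to minimize

$$
\frac{N(V)-N(V_{t-1})}{\dim V-v_{t-1}}\qquad\text{over }V\supsetneq V_{t-1},
$$

and call the minimum $\mu_t$. It is attained because the ratio takes finitely many values. Comparison with $V=V_{t+1}$ gives $\mu_{t+1}\ge\mu_t$. Set $n_i=\mu_t$ on block $t$. Only (A.3) remains to be proved.

Choose an orthonormal basis whose last $v_t$ vectors span $V_t$ for every $t$. Let $W_t$ be the orthogonal complement of $V_{t-1}$ in $V_t$, and let $W_{jt}$ be that of $A_jV_{t-1}$ in $A_jV_t$. Define the surjection $B_{jt}:W_t\to W_{jt}$ as $A_j$ followed by orthogonal projection. For $W'\subset W_t$,

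$$
\sum_j\dim(B_{jt}W')=N(V_{t-1}+W')-N(V_{t-1})\ge\mu_t\dim W',
$$

with equality for $W'=W_t$. So (A.1) applies on $W_t$ with $\mu=\mu_t$. Zero-dimensional determinants are read as one, which makes the case $\mu_t=0$ trivial.

Write $\Omega=TT'$ with $T$ lower triangular, so that $D_i(\Omega)=T_{ii}^2$, and let $T_t$ be the diagonal block of $T$ on $W_t$. Since $T$ preserves each $V_t$, the map $A_jT:\bigoplus_tW_t\to\bigoplus_tW_{jt}$ is block triangular, with diagonal blocks $B_{jt}T_t$.

Expand $|A_jTT'A_j'|$ by the Cauchy–Binet formula, and keep only the minors that take $\dim W_{jt}$ columns from block $t$ for every $t$. This gives

$$
|A_j\Omega A_j'|\ge\prod_t|B_{jt}T_tT_t'B_{jt}'| .
$$

Multiplying over $j$ and using (A.1) yields the lower bound $c\prod_t|T_tT_t'|^{\mu_t}=c\prod_iD_i(\Omega)^{n_i}$. □

The last lemma shows that, for $b=1$, the rearrangement in (A.2) imposes no additional condition.

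**LEMMA 5.** *If real numbers $n_1\ge\dots\ge n_k$ satisfy (3.1), then they satisfy (3.2) with $b=1$ and $q=0$.*

PROOF. Put $\theta=2-2a$. For $I\subset\{1,\dots,k\}$ of size $r$, let

$$
F(I)=\sum_{i\in I}\big(n_i-\theta+\#\{l<i:l\notin I\}\big)=\sum_{i\in I}(n_i+i)-\frac{r(r+1)}2-r\theta .
$$

Condition (3.2) says that $F(I)>0$ for every nonempty $I$. Condition (3.1) says this for the sets $\{k-v+1,\dots,k\}$.

Call a maximal run of nonmembers of $I$ lying after $\min I$ a *gap*. We use induction on the number of gaps, the case of no gaps being (3.1).

Let $R$ be the first maximal run of members of $I$, and let $B$ be the gap that follows it. Put $I_0=I\setminus R$ and $z=\min I-1-|I_0|-\theta$. Writing $\bar n_R$ and $\bar n_B$ for the averages of $n_i$ over $R$ and $B$, we have

$$
F(I)-F(I_0)=|R|(\bar n_R+z),\qquad F(I\cup B)-F(I)=|B|(\bar n_B+z).
$$

Since $\bar n_R\ge\bar n_B$, it follows that

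$$
F(I)\ge\frac{|B|F(I_0)+|R|F(I\cup B)}{|B|+|R|}.
$$

The set $I\cup B$ has fewer gaps than $I$, so $F(I\cup B)>0$. The set $I_0$ is empty or has fewer gaps, so $F(I_0)\ge0$. Hence $F(I)>0$. □

### A.3. Proofs of Theorems 2 and 3.

Put

$$
Q=\operatorname{tr}(\Sigma^{-1}H)+\sum_jx_j'(A_j\Sigma A_j')^{-1}x_j,\qquad J=\{j:\ker A_j\subset\operatorname{range}H\}.
$$

The unnormalized posterior is $e^{-Q/2}\prod_j|A_j\Sigma A_j'|^{-1/2}\,\nu(d\lambda)\,d\Gamma$. Note that $j\in J$ exactly when $\ker H$ is contained in the row space $\mathcal R_j$ of $A_j$. We repeatedly use the inequality

$$
(Bu)'(B\Omega B')^{-1}(Bu)\le u'\Omega^{-1}u,\tag{A.4}
$$

valid for $\Omega>0$ and $B$ of full row rank.

PROOF OF THEOREM 2: SUFFICIENCY. Assume (i) and (ii).

*Case 1: $a<1$.* Take the $n_i$ from Lemma 4 and put

$$
G(v)=\sum_{i>k-v}n_i-v(2-2a-k+v).
$$

We have $G(0)=0$, and (ii) gives $G(v_t)>0$ for $t\ge1$. On each interval $[v_{t-1},v_t]$, $G$ is a linear function minus $v^2$, and is therefore concave. Hence (3.1) holds. Lemmas 5 and 3, together with $\operatorname{etr}(-\frac12\Sigma^{-1}H)\le1$, give propriety.

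The value $a_0=1-1/(4k)$ satisfies (ii) for every design. Indeed, the right side of (ii) is then negative for $v<k$ and equals $1/2$ for $v=k$. So Case 1 always applies to $a_0$.

*Case 2: $1\le a<1+p/2$.* Choose $a_1\in(a,1+p/2)$. The prior with exponent $a_1$ is proper by Theorem 1, so its posterior is almost surely proper. Now use $|\Sigma|^{-a}\le|\Sigma|^{-a_0}+|\Sigma|^{-a_1}$.

*Case 3: $a\ge1$ and $p+m_H\ge k$.* Let the columns of $U$ and $Z$ be orthonormal bases of $\ker H$ and $\operatorname{range}H$. For $j\in J$, the map $U'$ factors through $A_j$, so (A.4) gives

$$
x_j'(A_j\Sigma A_j')^{-1}x_j\ge(U'y_j)'(U'\Sigma U)^{-1}(U'y_j).
$$

The vectors $U'y_j$, $j\in J$, almost surely span $\mathbb R^{k-p}$. Thus $\operatorname{tr}\{(U'\Sigma U)^{-1}\}\le CQ$. Also $\operatorname{tr}(Z'\Sigma^{-1}Z)\le CQ$. By the Schur complement formula,

$$
|\Sigma|^{-1}=|U'\Sigma U|^{-1}\,|Z'\Sigma^{-1}Z|\le CQ^k .
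$$

Consequently $|\Sigma|^{-a}e^{-Q/2}\le C|\Sigma|^{-a_0}e^{-Q/4}$. The right side corresponds to exponent $a_0$, scale matrix $H/2$ and data $x/\sqrt2$. Case 1 shows that its integral is finite for almost every $x$. □

PROOF OF THEOREM 2: NECESSITY OF (ii). Fix $V$ of dimension $v\ge1$, with orthogonal projection $P_V$. Let $P$ be the projection on the span of the first $v$ columns of $\Gamma$. Consider

$$
\lambda\in\mathcal C_{nu^{(v)}},\qquad\|P-P_V\|\le2^{-n/2}.
$$

The Grassmannian has dimension $v(k-v)$, so these $\Gamma$ have measure at least $c2^{-nv(k-v)/2}$. Since $P\le2P_V+2^{1-n}I$, we have $I\le\Sigma\le C(I+2^nP_V)$ on this set. Therefore $Q\le C$ and $|A_j\Sigma A_j'|\le C2^{n\dim(A_jV)}$.

By Lemma 1, the posterior mass of the set is at least

$$
c\,2^{\,n\{v(2-2a-k+v)-N(V)\}/2}.
$$

If $V$ violates (ii), the sum over $n$ diverges for every $x$. □

PROOF OF THEOREM 2: NECESSITY OF (i). This argument is valid for all $b\le1$. Suppose that $a\ge1+p/2$ and $p+m_H<k$. Put $H_0=H+\sum_{j\in J}y_jy_j'$ and $K=\ker H_0$. Almost surely, $K$ has codimension $p+m_H$.

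We first find a unit vector $\gamma\in K$ lying in none of the $\mathcal R_j$, $j\notin J$. For such $j$, fix a nonzero vector in $\ker H$ orthogonal to $\mathcal R_j\cap\ker H$. If $K\subset\mathcal R_j$, this vector lies in the span of the projections on $\ker H$ of the $y_i$, $i\in J$. That event has probability zero, because $m_H<\dim\ker H$. So each $K\cap\mathcal R_j$, $j\notin J$, is almost surely a proper subspace of $K$, and $\gamma$ exists.

Let $\varepsilon=2^{-n}$ with $n$ large, and take $\lambda\in\mathcal C_{nv^{(k-1)}}$. Require the last column $\gamma_k$ of $\Gamma$ to lie within $\varepsilon^{1/2}$ of $K$. Require it also to lie in a fixed small neighborhood of $\gamma$, bounded away from every $\mathcal R_j$ with $j\notin J$. These $\Gamma$ have measure at least $c\varepsilon^{(p+m_H)/2}$, and on this set

$$
I-\gamma_k\gamma_k'\le\Sigma\le2I,\qquad\Sigma^{-1}\le I+\varepsilon^{-1}\gamma_k\gamma_k'.
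$$

For $j\notin J$, the first bound gives $cI\le A_j\Sigma A_j'\le CI$. The second gives $\operatorname{tr}(\Sigma^{-1}H_0)\le C$. Together with (A.4), these show that $Q\le C$.

For $j\in J$, we have $K\subset\mathcal R_j$, so some $u\in\mathcal R_j$ satisfies $\|u-\gamma_k\|\le\varepsilon^{1/2}$. Then $\|u\|\ge1/2$ and $u'\Sigma u\le8\varepsilon$. Hence $|A_j\Sigma A_j'|\le C\varepsilon$.

Since $e_k=1-a$, the posterior mass of the set is at least

$$
c\,\varepsilon^{1-a}\,\varepsilon^{(p+m_H)/2}\,\varepsilon^{-m_H/2}=c\,\varepsilon^{1+p/2-a}\ge c .
$$

The sum over $n$ diverges. □

PROOF OF THEOREM 3. Conditioning on fewer variables cannot decrease a Gaussian conditional variance. Hence $|A_j\Omega A_j'|$ is at least the product of the $D_i(\Omega)$ over the variables selected by $A_j$. So (A.3) holds with the observed counts $n_i$ and $c=1$, with equality for monotone patterns.

For (a), the case $a<1$ is Lemma 3. Otherwise (i) implies that $H$ is positive definite or that there are at least $k$ complete observations. In either case $Q\ge c/\lambda_k$ almost surely. Therefore $e^{-Q/2}\le C\min(\lambda_k,1)^Le^{-Q/4}$ for any fixed $L\ge0$, and Lemma 3 applies with data $x/\sqrt2$.

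Part (b) was established in the preceding proof.

For (c), take $\lambda\in\mathcal C_{nu^{(r)}}$. Then $\Sigma\ge I$, so $Q\le C$. By Lemma 1 and the lower bound in (A.2), the unnormalized posterior integral of $\lambda_1^q$ over this cell is at least

$$
c\,2^{\,n\{s_r+q-\frac12\sum_{l\le r}(w_l-l)\}}.
$$

If (3.2) fails at $r$, the sum over $n$ diverges. □
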